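# The Critical Pixel Size for Nonlinear Filtering of SPDEs from Photon Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic reaction–diffusion field on the $d$-dimensional torus is observed through photons, emitted at $n$ times a smooth, positive, increasing function of the field. We compare the filter that knows the time and position of each photon with the filter that knows its time and only its pixel, of side $h$. The driving noise is additive with covariance $(1-\Delta)^{-\alpha}$, where $\alpha\ge0$ and $\frac d2-\frac2{d+2}<\alpha<d+2$. As $n\to\infty$, the total variation distance between the two filters is $2\Phi(D/2)-1+o_P(1)$, where $D$ is an explicit, state-dependent multiple of $h\,n^{(d+2)/(4\alpha+8)}$. This gives the critical pixel size and the whole transition from agreement to mutual singularity. The formula does not involve the reaction term, and it is uniform over any set of times on which signal and drift satisfy a tightness condition. We also show that the much larger pixels $h=o(n^{-1/(2\alpha+4)})$ already allow asymptotically optimal state estimation for bounded Lipschitz losses.

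## 1 Introduction

Fluorescence microscopy records a concentration field inside a cell by counting photons in pixels. Szalankiewicz, Martinez-Torres and Stannat [17] formulated the reconstruction of such a field as a filtering problem, with an SPDE as signal and a marked Cox process as observation. We study their model in the form

$$dX(t)=\big(\Delta X(t)+F(t)\big)\,dt+(1-\Delta)^{-\alpha/2}\,dW(t),\qquad Y\mid X\sim\text{Poisson}\big(n\lambda(X(t,x))\,dt\,dx\big).$$

Here $F$ is the reaction term, which may depend on hidden species, and $n$ is the photon flux. Let $\eta_t$ be the filter based on exact photon positions, and $\eta_t^h$ the filter based on pixels of side $h$.

The main approximation result of [17] is $\|\eta_t-\eta^h_t\|_{\rm TV}=O(h)$. Its constant grows at least exponentially in the number of photons, so it cannot say how many pixels a given experiment needs. The simulations in [17] raise a second question: very coarse images gave accurate state estimates.

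We answer both questions at high flux, under Assumptions 1–3 below. These require periodic boundary conditions, the range of $\alpha$ given in the abstract, a tightness condition on $X$ and $F$, and a $C^3$ response with $\lambda,\lambda'>0$. Put $J=(\lambda')^2/\lambda$ and $\kappa=(d+2)/(2\alpha+4)$, and let $\Phi$ be the standard normal distribution function. Theorem 4.1 states that, uniformly in $h$ and in the admissible times $t$,

$$\|\eta_t-\eta_t^h\|_{\rm TV}=2\Phi(D/2)-1+o_P(1),\qquad D^2=c_{d,\alpha}\,h^2n^{\kappa}\int J(X(t,x))^{\kappa}\,dx, \tag{1}$$

with an explicit constant $c_{d,\alpha}$. The critical pixel size is therefore $h_*=n^{-\kappa/2}$. If $h/h_*\to\infty$, every probability measure computed from the pixel data is asymptotically singular to $\eta_t$.

Theorem 4.6 shows that state estimation needs only $h=o(\ell)$, where $\ell=n^{-1/(2\alpha+4)}\gg h_*$. For $h_*\ll h\ll\ell$ the two filters are thus almost mutually singular and yet estimate the state equally well. For space–time white noise in $d=1$, this range is $n^{-3/8}\ll h\ll n^{-1/4}$. For $d=\alpha=2$, it is $n^{-1/4}\ll h\ll n^{-1/8}$. Informally, the filter resolves about $\ell^{-d}$ Fourier modes, and pixelation removes a fraction of order $(h/\ell)^2$ of the information on each. Total variation accumulates these losses, while the estimation error averages them.

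Filtering with point process observations goes back to Snyder [16]. Clarkson [5] computed the Fisher information lost by binning Poisson data, and Aalto [1] bounded discretization errors for infinite-dimensional Kalman filters. Picard [15] treated finite-dimensional nonlinear filters with small noise. Nickl [10] proved Bernstein–von Mises theorems for deterministic reaction–diffusion equations with unknown initial state. Tong and van Handel [18] proved qualitative filter stability for SPDEs. For white driving noise, $h_*$ is also the rate found by Pasemann and Reiß [14] for estimating the diffusivity under Gaussian observation noise of level $n^{-1/2}$. We know of no earlier determination of the critical pixel size or of the profile (1).

The proof borrows several ideas. The drift is removed by the time-shifted Girsanov method [7, 8]. The likelihood is replaced by a convexified surrogate, as in Nickl and Wang [11]. Log-concavity was used in filtering by Whiteley [19] and by Pathiraja, Reich and Stannat [13]. Our forgetting argument combines transport and entropy inequalities in the spirit of [3]. The central step is Lemma 4.2: near the critical size, revealing the photon positions essentially translates the posterior law of the recent path.

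Section 2 specifies the model. Section 3 reduces both filters to log-concave measures on a short time window, and shows that they forget the earlier data. Section 4 proves the two main theorems, and Section 5 describes their limits. The Appendix collects the standard inequalities we use.

## 2 Mathematical setting of the filtering model

### 2.1 The signal process

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, $e_k(x)=e^{2\pi ik\cdot x}$ and $S(s)=e^{s\Delta}$. The operators $-\Delta$ and $Q=(1-\Delta)^{-\alpha}$ have eigenvalues $\mu_k=4\pi^2|k|^2$ and $q_k=(1+\mu_k)^{-\alpha}$.

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let $W$ be a cylindrical Wiener process on $L^2(\mathbb T)$ and let $F$ be progressively measurable. The signal $X$ is an adapted mild solution, continuous in $C(\mathbb T)$, of
$$dX=(\Delta X+F)\,dt+Q^{1/2}dW .$$
It does not depend on $n$. Write $\gamma=\alpha+1-d/2$ for the spatial regularity of the stochastic convolution, and fix a set of times $\mathcal T\subset[1,\infty)$.

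**Assumption 1.** We have $0\le\alpha<d+2$ and $\gamma>d/(d+2)$. ⋄

This covers trace-class noise with $d/2<\alpha<d+2$, and space–time white noise in $d=1$. It implies $\kappa<1$.

**Assumption 2.** There is $\sigma>\alpha-1$ such that, for each $0<b<\gamma\wedge1$, the random variables
$$\sup_{t-1/2\le s\le t}\big(\|X(s)\|_{C^b}+\|F(s)\|_{H^\sigma}\big),\qquad t\in\mathcal T,$$
form a tight family. ⋄

**Example 2.1.** Let $d\le3$, and let $X=X^1$ be the first component of a system
$$dX^j=(\Delta X^j+f_j(X^1,\dots,X^m))\,dt+c_jQ^{1/2}dW^j,\qquad c_1=1,$$
with smooth $f_j$. The Allen–Cahn and FitzHugh–Nagumo equations are of this form. Assumption 2 holds if the suprema of all components over $[t-1,t]\times\mathbb T$ are tight for $t\in\mathcal T$.

Indeed, the stochastic convolutions are bounded in probability in $C^b$ and in $H^\sigma$ for $\sigma<\gamma$. Duhamel's formula and Moser's composition estimate, applied finitely often on shrinking intervals, give the same bounds for $X^j$ and $f_j(X)$. Finally, $\gamma>\alpha-1$ because $d\le3$.

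Thus bounded $\mathcal T$ is admissible for every non-exploding solution, and $\mathcal T=[1,\infty)$ is admissible for every stationary one. ⋄

### 2.2 The observation process

**Assumption 3.** The function $\lambda\in C^3(\mathbb R)$ satisfies $\lambda>0$ and $\lambda'>0$. Given $\mathcal F_\infty$, $Y$ is a Poisson process on $[0,\infty)\times\mathbb T$ with intensity $n\lambda(X(t,x))$. ⋄

For $1/h\in\mathbb N$, divide $\mathbb T$ into cubes of side $h$, called pixels. The observation $Y^h$ retains the time and the pixel of each photon. Set $Y^0=Y$. For $j\in\{0,h\}$, let $\eta^j_t$ be the law of $X(t)$ given $Y^j$ up to time $t$, so that $\eta_t=\eta^0_t$.

We write $A_hu(s,x)$ for the average of $u(s,\cdot)$ over the pixel containing $x$. We use $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$, and KL denotes relative entropy. The relevant scales are
$$\ell=n^{-1/(2\alpha+4)},\qquad h_*=n^{-\kappa/2}=\ell^{(d+2)/2},\qquad \tau=\ell^2\log^2n .$$
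Assumptions 1–3 are in force from now on.

## 3 The filter on a short time window

To obtain uniform statements, we argue along arbitrary sequences $t=t_n\in\mathcal T$ and $h=h_n$. We translate time so that the window $[t-\tau,t]$ becomes $[0,\tau]$, and we put $\xi=X(0)$.

### 3.1 Removing the drift

Let $X^\circ(s)=S(s)\xi+\int_0^sS(s-r)Q^{1/2}dW(r)$. Let $Y^\circ$ agree with $Y$ before the window and have conditional intensity $n\lambda(X^\circ)$ inside it.

**Lemma 3.1.** The total variation distance between the laws of $(\xi,X(\tau),Y)$ and $(\xi,X^\circ(\tau),Y^\circ)$ tends to zero. Here the observations are stopped at time $\tau$. ⋄

*Proof.* We may take $\sigma\le\alpha$, so that $0\le\alpha-\sigma<1$ and $\sigma>-1$. Replace $F$ by $F\mathbf 1\{\|F\|_{H^\sigma}\le R\}$ in the mild formula on the window. This changes $X$ on an event whose probability is small for large $R$, uniformly in $n$.

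Split $F=F^{\rm lo}+F^{\rm hi}$ at frequency $|k|=1/\ell$. Let $\tilde X$ start from $\xi$ and have the adapted drift
$$\tilde F(s)=F^{\rm lo}(s)+2\,\mathbf 1\{s>\tau/2\}\,S(\tau-s)F^{\rm hi}(2s-\tau).$$
A change of variables gives $\tilde X(\tau)=X(\tau)$. Moreover,
$$\int_0^\tau\|Q^{-1/2}\tilde F\|_{L^2}^2\,ds\lesssim\tau\ell^{-2(\alpha-\sigma)}+\tau^{1-(\alpha-\sigma)}\to0 .$$
By Girsanov's theorem and Pinsker's inequality, the laws of $\tilde X$ and $X^\circ$, each taken jointly with the past signal, merge in total variation. In particular, $\|\tilde X\|_\infty=O_P(1)$.

The difference $\tilde F-F$ contains only frequencies above $1/\ell$. Hence $\|\tilde X(s)-X(s)\|_{L^2}\lesssim\tau\ell^\sigma$. For $\sigma<0$ this uses $\|S(r)\|_{H^\sigma\to L^2}\lesssim r^{\sigma/2}$ and $\tau\ge\ell^2$.

Given $\mathcal F_\infty$, the squared Hellinger distance between the Poisson laws directed by $X$ and $\tilde X$ is at most
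$$n\int\Big(\sqrt{\lambda(X)}-\sqrt{\lambda(\tilde X)}\Big)^2=O_P(n\tau^3\ell^{2\sigma})=O_P\big(\ell^{2(\sigma+1-\alpha)}\log^6n\big).$$
This tends to zero. □

If two joint laws of a state and some data are within $e$ in total variation, their conditional laws are within $2e$ on average. It therefore suffices to prove our theorems for $(X^\circ,Y^\circ)$. **We now drop the circles.** For the rest of this section we assume $h/\ell\to0$.

### 3.2 The energy norm

By Assumption 1 we can fix $\beta<\beta'<\gamma\wedge1$ with $(d+2)\beta>\max(d,\alpha)$. Put
$$\delta=\ell^\beta,\qquad\varepsilon=\delta+h/\ell .$$

The norm of $X$ in the parabolic Hölder space $C^{\beta'/2,\beta'}([0,\tau]\times\mathbb T)$ is $O_P(1)$, by Assumption 2 and Kolmogorov's criterion. We work on the event that this norm is at most $R$, and we allow constants to depend on $R$. Since $R$ is arbitrary, conclusions in probability hold without this restriction. We also regard $\xi$ as a path constant in time. Then $\|X-\xi\|_\infty=o(\delta)$.

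Let $\mathcal H$ be the space of paths $u$ with $u(0)=0$ and
$$|u|_0^2:=\int_0^\tau\|Q^{-1/2}(\partial_s-\Delta)u\|_{L^2}^2\,ds<\infty .$$
We equip it with the norm
$$\|u\|^2=|u|_0^2+n\int J(\xi)u^2 .$$
Integrals without a domain are over $[0,\tau]\times\mathbb T$. Gradients of functionals refer to this norm, and we identify continuous linear functionals with elements of $\mathcal H$. Define
$$r_k=(\mu_k^2+nq_k)^{1/2},\quad |v|_*^2=\sum_k\frac{r_k}{q_k}|v_k|^2,\quad V=\sum_k\frac{q_k}{r_k},\quad V_h=h^{2\beta}\sum_k(1+|k|)^{2\beta}\frac{q_k}{r_k}.$$

**Lemma 3.2.** Let $u\in\mathcal H$, and let $x,x'$ lie in the same pixel.

(a) $\|u\|^2\asymp\sum_kq_k^{-1}\int_0^\tau(|\dot u_k|^2+r_k^2|u_k|^2)\,ds$.

(b) $|u(s)|_*\lesssim\|u\|$, $\ \int_0^\tau|u(s)|_*^2\,ds\lesssim\ell^2\|u\|^2$, and $n\int|\nabla_xu|^2\lesssim\ell^{-2}\|u\|^2$.

(c) $u(s,x)^2\lesssim V\|u\|^2$ and $(u(s,x)-u(s,x'))^2\lesssim V_h\|u\|^2$. Also $V+V_h\lesssim\ell^{2\beta'}$.

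(d) If $h\le h_*\log n$, then $n\tau(\varepsilon^2V_h+h^{2\beta}V)\to0$. ⋄

*Proof.* Part (a) follows from
$$\int_0^\tau|\dot u_k+\mu_ku_k|^2=\int_0^\tau(|\dot u_k|^2+\mu_k^2|u_k|^2)+\mu_k|u_k(\tau)|^2$$
and $|u_k(s)|^2\le2\int_0^\tau|\dot u_k||u_k|$. The latter inequality also gives the first bound in (b). The other two bounds follow from $r_k\gtrsim\max(|k|^2,\ell^{-2})$ and $n\mu_k\lesssim\ell^{-2}r_k^2/q_k$.

The pointwise bounds in (c) follow by Cauchy–Schwarz. Since $r_k\gtrsim(1+|k|)^{2-2\beta'}\ell^{-2\beta'}$ and $\beta'<\gamma$, we have $V\lesssim\ell^{2\beta'}$. Splitting the sum at $|k|=1/\ell$ gives
$$\sum_k(1+|k|)^{2\vartheta}q_k/r_k\lesssim\ell^{2\gamma-2\vartheta}\qquad\text{for }(\alpha-d)/2<\vartheta<\gamma. \tag{2}$$
The choice $\vartheta=\beta$ is allowed, and yields $V_h\lesssim(h/\ell)^{2\beta}\ell^{2\gamma}$. This completes (c).

For (d), use $n\ell^{2+2\gamma}=\ell^{-d}$. Up to powers of $\log n$,
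$$n\tau\varepsilon^2V_h\lesssim(\ell^{2\beta}+\ell^d)\,\ell^{d\beta-d}\to0 .$$
Next choose $\vartheta\ge0$ with $\alpha<d+2\vartheta<(d+2)\beta$. By (2), again up to logarithms, $n\tau h^{2\beta}V\lesssim\ell^{(d+2)\beta-d-2\vartheta}\to0$. □

### 3.3 Convexifying the likelihood

Let $z_i=(s_i,x_i)$, $i\le N$, be the photons in the window. Up to additive constants, the negative log-likelihoods of a path $\zeta$ are
$$U^0(\zeta)=n\int\lambda(\zeta)-\sum_i\log\lambda(\zeta(z_i)),\qquad U^h(\zeta)=n\int\lambda(\zeta)-\sum_i\log\big(A_h\lambda(\zeta)(z_i)\big).$$
Introduce the seminorms
$$[u]^2=n\int u^2+\sum_i\big(u(z_i)^2+A_h(u^2)(z_i)\big),\qquad\{u\}^2=\sum_iA_h\big((u-u(z_i))^2\big)(z_i).$$

**Lemma 3.3.** With probability tending to one, $N\lesssim n\tau$ and, for all $u\in\mathcal H$ and $j\in\{0,h\}$,
$$[u]\lesssim\|u\|,\qquad\{u\}\lesssim\varepsilon\|u\|,\qquad\Big|D^2U^j(\xi)[u,u]-n\int J(\xi)u^2\Big|\lesssim\varepsilon\|u\|^2 .\quad ⋄$$

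*Proof.* Condition on $X$ and apply (A.2) to the quadratic forms
$$u(z)^2,\qquad A_h(u^2)(z),\qquad(\log\lambda)''(\xi(z))\,u(z)^2,\qquad A_h\big((u-u(z))^2\big)(z).$$
By Lemma 3.2(c), their trace norms are at most $L\lesssim\ell^{2\beta'}=o(\delta^2/\log n)$. For the first three forms we may take $v\lesssim1$. For the last, the Poincaré inequality on a pixel and Lemma 3.2(b) allow $v\lesssim\varepsilon^2$. Also $(n\tau)^{-1/2}\log n=\ell^{\gamma+d/2}=o(\delta)$.

The deviations from the means are therefore $O(\delta)$ for the first three forms and $O(\varepsilon^2)$ for the last. This proves the first two bounds. It also gives
$$D^2U^0(\xi)[u,u]=n\int\big(\lambda''(\xi)-(\log\lambda)''(\xi)\lambda(X)\big)u^2+O(\delta\|u\|^2).$$
The case $j=0$ follows from $\|X-\xi\|_\infty=o(\delta)$ and $\lambda''-\lambda(\log\lambda)''=J$.

In the $i$th term of $D^2U^h(\xi)[u,u]$, replace $\xi$ by the constant $\xi(x_i)$ and then $u$ by the constant $u(z_i)$. The result is the $i$th term of $D^2U^0(\xi)[u,u]$. The total error is $O(h^\beta[u]^2+\{u\}[u])=O(\varepsilon\|u\|^2)$. □

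Write $U^j(\xi+y)=T^j(y)+R^j(y)$, where $T^j$ is the Taylor polynomial of degree two. Choose a smooth $\chi:\mathbb R\to\mathbb R$ that equals the identity on $[-\delta,\delta]$ and satisfies $|\chi|\le2\delta$, $|\chi'|\le1$ and $|\chi''|\lesssim1/\delta$. Define
$$\bar U^j(\xi+y)=T^j(y)+R^j(\chi\circ y).$$
Then $\bar U^j=U^j$ on $B_\delta$, where $B_r=\{\zeta:\|\zeta-\xi\|_\infty\le r\}$.

**Lemma 3.4.** For all continuous paths $\zeta,u,v$, we have $|D^2\bar U^j(\zeta)[u,v]|\lesssim[u][v]$. On the event of Lemma 3.3,
$$\Big|D^2\bar U^j(\zeta)[u,u]-n\int J(\xi)u^2\Big|\lesssim\varepsilon\|u\|^2\qquad\text{for all continuous }\zeta\text{ and all }u\in\mathcal H.\quad ⋄ \tag{3}$$

*Proof.* For $\|y\|_\infty\le2\delta$, Taylor's formula applied to each term of $U^j$ gives
$$|D^2R^j(y)[u,v]|\lesssim\delta[u][v],\qquad|DR^j(y)[w]|\lesssim\delta^2\,[\,|w|^{1/2}]^2 .$$
The second derivative of $y\mapsto R^j(\chi\circ y)$ in the directions $u,v$ is
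$$D^2R^j(\chi\circ y)[\chi'(y)u,\chi'(y)v]+DR^j(\chi\circ y)[\chi''(y)uv].$$
By Cauchy–Schwarz this is $O(\delta[u][v])$. Since $|D^2U^j(\xi)[u,v]|\lesssim[u][v]$, the first claim follows. Lemma 3.3 then gives (3). □

Let $\mathcal N_{s,y}$ be the law of the linear equation started from $y$ at time $s$. Its Cameron–Martin space is $\mathcal H_s=\{u\in\mathcal H:u=0\text{ on }[0,s]\}$, with norm $|\cdot|_0$.

Given $X(0)=x$ and the data, the path has law $\Pi^j_x\propto e^{-U^j}\mathcal N_{0,x}$. Whenever (3) holds, which is an event determined by $\xi$ and $Y^j$, we also define
$$\bar\Pi^j_x\propto e^{-\bar U^j}\mathcal N_{0,x}.$$
This measure is proportional to $e^{-\Psi^j}\mathcal G_x$, where
$$\Psi^j(\zeta)=\bar U^j(\zeta)-\frac n2\int J(\xi)\zeta^2,\qquad\mathcal G_x\propto e^{-\frac n2\int J(\xi)\zeta^2}\mathcal N_{0,x}.$$
The Gaussian measure $\mathcal G_x$ has Cameron–Martin norm $\|\cdot\|$, and the Hessian of $\Psi^j$ on $\mathcal H$ is $O(\varepsilon)$. Hence the Poincaré, logarithmic Sobolev and Talagrand inequalities (A.1) hold for $\bar\Pi^j_x$.

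Each term of $\bar U^j$ involves the path at a single time. Thus $\bar\Pi^j_x$ is a Markov law whose transition kernels $P_{s,s'}$ do not depend on $x$. Its continuation $\bar\Pi^j_{s,y}$ from the state $y$ at time $s$ is obtained by weighting $\mathcal N_{s,y}$ with the terms after $s$. It also satisfies (A.1), on $\mathcal H_s$.

### 3.4 Forgetting the past

Let $\bar\eta^j$ be the law of $\zeta(\tau)$ under $\bar\Pi^j_\xi$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

**Lemma 3.5.** On the event of Lemma 3.3, for every $x$ with $\|x-\xi\|_\infty\le\delta$,
$$\mathrm{KL}\big(P_{0,\tau}(x,\cdot)\,|\,\bar\eta^j\big)\lesssim n\,e^{-c\log^2n}.\quad ⋄$$

*Proof.* Let $b$ be a continuous path on $[s,\tau]$ with $b(s)=y'-y$, and suppose that $w=b-S(\cdot-s)b(s)$ lies in $\mathcal H_s$. Translate $\bar\Pi^j_{s,y}$ by $b$, and consider the logarithm of its density with respect to $\bar\Pi^j_{s,y'}$. By the Cameron–Martin formula, this is the sum of

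- an affine functional whose gradient has norm at most $|w|_0$, and
- the part after time $s$ of $\bar U^j(\zeta)-\bar U^j(\zeta-b)$, whose gradient is $O([b])$ by Lemmas 3.3 and 3.4.

The logarithmic Sobolev inequality bounds the relative entropy by $C(|w|_0^2+[b]^2)$. If $b$ vanishes from time $s+\ell^2$ on, we obtain
$$\mathrm{KL}\big(P_{s,s+\ell^2}(y,\cdot)\,|\,P_{s,s+\ell^2}(y',\cdot)\big)\lesssim|w|_0^2+[b]^2. \tag{4}$$

We use (4) in two ways, with $v=y'-y$. For $s=0$, take $b(r)=\theta(r/\ell^2)S(r)v$. Then $|w|_0^2\lesssim\ell^{-2\alpha-2}\|v\|_\infty^2$ and $[b]^2\lesssim n\|v\|_\infty^2$, so the right side of (4) is $O(n\|v\|_\infty^2)$.

For $\ell^2\le s\le\tau-\ell^2$, take the path with Fourier coefficients
$$b_k(r)=\theta\big((r-s)/\ell^2\big)\,e^{-r_k|r-s|}v_k .$$
It belongs to $\mathcal H$, and $\|b\|\lesssim|v|_*$ by Lemma 3.2(a). Restricting it to $[s,\tau]$ shows that the left side of (4) is $O(|v|_*^2)$.

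Put $\mathcal K(s)=\mathrm{KL}(P_{0,s}(x,\cdot)\,|\,P_{0,s}(\xi,\cdot))$. This function is nonincreasing, and $\mathcal K(\ell^2)\lesssim n$.

Fix $s\ge\ell^2$. Reweight $\bar\Pi^j_\xi$ by a function of $\zeta(s)$ so that its marginal at time $s$ becomes $P_{0,s}(x,\cdot)$. The new measure has relative entropy $\mathcal K(s)$ with respect to $\bar\Pi^j_\xi$. From time $s$ on, it has the same marginals as $\bar\Pi^j_x$. Talagrand's inequality couples it to $\bar\Pi^j_\xi$ with $\mathbb E\|\zeta-\zeta'\|^2\le4\mathcal K(s)$.

Suppose $s+(\Lambda+1)\ell^2\le\tau$. By Lemma 3.2(b), there is $s'\in[s,s+\Lambda\ell^2]$ with
$$\mathbb E|\zeta(s')-\zeta'(s')|_*^2\lesssim\mathcal K(s)/\Lambda .$$
Joint convexity of relative entropy and (4) give $\mathcal K(s'+\ell^2)\le C\mathcal K(s)/\Lambda$. Choose $\Lambda=2C$. Then $\mathcal K$ halves over every interval of length $(\Lambda+1)\ell^2$, and the window contains order $\log^2n$ such intervals. □

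**Proposition 3.6.** Let $j\in\{0,h\}$. Let $\mathcal D$ consist of $Y^j$ on the window, together with any function of $\xi$ and the earlier photons. Then, in probability,
$$\|\mathrm{Law}(X(\tau)\mid\mathcal D)-\bar\eta^j\|_{\rm TV}\to0\qquad\text{and}\qquad\|\Pi^j_\xi-\bar\Pi^j_\xi\|_{\rm TV}\to0 .\quad ⋄$$

*Proof.* We first locate the posterior. For each $x$ in a grid of mesh of order $\ell$, let $C_x$ be the union of the pixels meeting the ball of radius $\ell$ about $x$. Given $X$, the statistic
$$Y([0,\tau]\times C_x)/(n\tau|C_x|)$$
has mean $\lambda(\xi(x))+o(\delta)$. By the Poisson tail bound, its deviations are $O((\log n/(n\tau\ell^d))^{1/2})=o(\delta)$, simultaneously over the grid, with probability tending to one.

Draw $X'$ from the law of the path given $\mathcal D$, conditionally independently of $(X,Y)$. The pair $(X',\mathcal D)$ has the same law as $(X,\mathcal D)$. So the same statistics also approximate $\lambda(X'(0,x))$. The Hölder bounds and $\lambda'>0$ give $\|X'-\xi\|_\infty=o_P(\delta)$. With $\pi=\mathrm{Law}(X(0)\mid\mathcal D)$, this implies
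$$\int\Pi^j_x(B_{\delta/2}^c)\,\pi(dx)\to0\quad\text{in probability}. \tag{5}$$

Consider $x$ with $\Pi^j_x(B_{\delta/2})\ge\frac12$. Then $\|x-\xi\|_\infty\le\delta/2$. The measures $\Pi^j_x$ and $\bar\Pi^j_x$ agree after conditioning on $B_\delta$. Hence, with $p=\bar\Pi^j_x(B_\delta)>0$, we have $\bar\Pi^j_x(B_{\delta/2})\ge p/2$.

The function
$$g(\zeta)=\theta(\|\zeta-\xi\|_\infty/\delta) \tag{6}$$
satisfies $\|\nabla g\|^2\lesssim V\delta^{-2}\mathbf 1_{B_\delta}$ by Lemma 3.2(c). The Poincaré inequality for $\bar\Pi^j_x$ gives
$$\tfrac12p(1-p)\le\mathrm{Var}\,g\lesssim pV/\delta^2 .$$
Therefore $\|\Pi^j_x-\bar\Pi^j_x\|_{\rm TV}\le\Pi^j_x(B_\delta^c)+CV/\delta^2$, and $V/\delta^2\to0$.

The filter is the $\pi$-mixture of the terminal marginals of $\Pi^j_x$. The first claim now follows from (5) and Lemma 3.5. The second follows by including $\xi$ in $\mathcal D$. □

Together with Lemma 3.1, this proves the following statement about the original nonlinear model.

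**Theorem 3.7 (Short memory).** Let $h=o(\ell)$ and $j\in\{0,h\}$. Discarding all photons before $t-\tau$ changes $\eta^j_t$ by $o(1)$ in expected total variation, uniformly in $t\in\mathcal T$. The same holds if, in addition, $X(t-\tau)$ is revealed. ⋄

## 4 The critical pixel size and the estimation error

### 4.1 The distance between the filters

For $v\in C(\mathbb T)$, define $D(v)>0$ by
$$D(v)^2=c_{d,\alpha}\,h^2n^\kappa\int_{\mathbb T}J(v(x))^\kappa dx,\qquad c_{d,\alpha}=\frac{|\mathbb S^{d-1}|\;\mathrm B(1-\kappa,\kappa+\frac12)}{48\,(d+2)\,(2\pi)^d},$$
where $\mathrm B$ is the beta function and $|\mathbb S^0|=2$.

**Theorem 4.1.** Under Assumptions 1–3,
$$\lim_{n\to\infty}\ \sup_{t\in\mathcal T}\ \sup_{1/h\in\mathbb N}\ \mathbb E\,\Big|\,\|\eta_t-\eta_t^h\|_{\rm TV}-\Big(2\Phi\big(\tfrac12D(X(t))\big)-1\Big)\Big|=0 .\quad ⋄$$

The proof uses three lemmas, which concern the linear model of Section 3 with $h\le h_*\log n$. We abbreviate $\bar\Pi^j=\bar\Pi^j_\xi$.

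Let $f=(\log\lambda)'$, and introduce the weighted pixel average
$$\langle w\rangle_{z,\zeta}=A_h(w\lambda(\zeta))(z)\big/A_h\lambda(\zeta)(z).$$
The functional $G=U^h-U^0$ has derivative
$$DG(\zeta)[u]=\sum_i\big(f(\zeta(z_i))u(z_i)-\langle f(\zeta)u\rangle_{z_i,\zeta}\big).$$
Define
$$a=\nabla G(X)=\sum_i\psi_{z_i},\qquad\psi_z[u]=f(X(z))u(z)-\langle f(X)u\rangle_{z,X}.$$
Since $\int\psi_z\lambda(X(z))\,dz=0$, the vector $a$ is a compensated Poisson integral given $X$.

We compare $\psi_z$ with $\tilde\psi_z[u]=J(\xi(z))^{1/2}(u-A_hu)(z)$. The function $X$ oscillates by $O(h^\beta)$ on a pixel, so
$$\psi_z[u]=f(X(z))(u-A_hu)(z)+O(h^\beta V^{1/2}\|u\|).$$
Using $f\sqrt\lambda=\sqrt J$ and $h^{2\beta}V\le V_h$, we obtain
$$\big\|\lambda(X(z))^{1/2}\psi_z-\tilde\psi_z\big\|^2\lesssim\delta^2V_h+h^{2\beta}V,\qquad\|\psi_z\|^2+\|\tilde\psi_z\|^2\lesssim V_h. \tag{7}$$
In particular, $\|a\|^2=O_P(n\tau V_h)$.

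**Lemma 4.2.** In probability, $\|\bar\eta^0-\bar\eta^h(\,\cdot-a(\tau))\|_{\rm TV}\to0$. ⋄

*Proof.* Let $g$ be the cutoff (6). Let $\nu$ be the law of $\zeta+a$ when $\zeta$ has law proportional to $g^2\bar\Pi^h$. By (5) and Proposition 3.6, $\int g^2d\bar\Pi^h\to1$ in probability. It therefore suffices to prove $\mathrm{KL}(\nu\,|\,\bar\Pi^0)\to0$ in probability.

On $B_\delta$ we have $\Psi^h-\Psi^0=G$. By the Cameron–Martin formula, the gradient of $\log(d\nu/d\bar\Pi^0)$ at $\zeta+a$ is
$$2\nabla g(\zeta)/g(\zeta)+\big(\nabla\Psi^0(\zeta+a)-\nabla\Psi^0(\zeta)\big)+\big(a-\nabla G(\zeta)\big).$$
The logarithmic Sobolev inequality gives
$$\mathrm{KL}(\nu\,|\,\bar\Pi^0)\lesssim\frac V{\delta^2}+\varepsilon^2\|a\|^2+\int_{B_\delta}\|\nabla G(\zeta)-\nabla G(X)\|^2\,\bar\Pi^h(d\zeta). \tag{8}$$
The first two terms tend to zero by Lemma 3.2.

To estimate the third, put
$$\omega_i(y)^2=A_h\big((y-A_hy)^2\big)(z_i)+h^{2\beta}A_h(y^2)(z_i),\qquad\Omega(y)^2=\sum_i\omega_i(y)^2 .$$
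The seminorm $\Omega$ depends only on $Y^h$. Fix $\zeta\in B_\delta$ and let $y=\zeta-X$. For any $C^2$ function $\phi$, write $\phi(\zeta)-\phi(X)=y\int_0^1\phi'(X+ry)\,dr$. This shows that the variance of $\phi(\zeta)-\phi(X)$ over the pixel of $z_i$, at time $s_i$, is $O(\omega_i(y)^2)$.

Set $\varphi=f(\zeta)-f(X)$. Then $DG(\zeta)-DG(X)=I_1+I_2$, where
$$I_1[u]=\sum_i\big((\varphi u)(z_i)-\langle\varphi u\rangle_{z_i,X}\big),\qquad I_2[u]=\sum_i\big(\langle f(\zeta)u\rangle_{z_i,X}-\langle f(\zeta)u\rangle_{z_i,\zeta}\big).$$

Given $(X,Y^h)$, the positions $x_i$ are independent, with densities proportional to $\lambda(X(s_i,\cdot))$ on their pixels. The summands of $I_1$ are therefore independent and centred. Since $|\varphi|\lesssim\delta$, Lemma 3.2(c) gives
$$\mathbb E\big[\|I_1\|^2\mid X,Y^h\big]\lesssim N\delta^2V_h+V\,\Omega(y)^2. \tag{9}$$

In the $i$th term of $I_2$, the two normalized weights differ by a function with pixel mean zero and pixel mean square $O(\omega_i(y)^2)$. This follows from the variance bound with $\phi=\log\lambda$. We may therefore subtract the constant $f(\xi(x_i))u(z_i)$ from $f(\zeta)u$. On the event of Lemma 3.3, Cauchy–Schwarz yields
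$$|I_2[u]|\lesssim\Omega(y)\big(\{u\}+\delta[u]\big)\lesssim\varepsilon\,\Omega(y)\|u\|. \tag{10}$$

Let $m$ be the mean of $\bar\Pi^h$. The Poincaré inequality for linear functionals and Lemma 3.2(c) give
$$\int\Omega(\zeta-m)^2\,d\bar\Pi^h\lesssim NV_h .$$
Given $(\xi,Y^h)$, the true path $X$ has law $\Pi^h_\xi$, which is asymptotically $\bar\Pi^h$ in total variation. Markov's inequality thus gives $\Omega(X-m)^2=O_P(n\tau V_h)$. Consequently,
$$\int\Omega(\zeta-X)^2\,d\bar\Pi^h=O_P(n\tau V_h).$$

The measure $\bar\Pi^h$ is determined by $(\xi,Y^h)$, so we can integrate (9) against it. Together with (10) and $V\le\varepsilon^2$, this shows that the last term in (8) is $O_P(\varepsilon^2n\tau V_h)$. It tends to zero by Lemma 3.2(d). □

Let $\mathcal E$ be the orthogonal complement in $\mathcal H$ of $\{u:u(\tau)=0\}$, and let $u_{\mathcal E}$ denote the projection of $u$ onto $\mathcal E$. After complexification, let $g_k\in\mathcal E$ represent the functional $u\mapsto u_k(\tau)$. The vectors $g_k$ span a dense subspace of $\mathcal E$.

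**Lemma 4.3.** Whenever (3) holds, we have, uniformly in $u\in\mathcal H$,
$$\|\bar\eta^h-\bar\eta^h(\,\cdot-u(\tau))\|_{\rm TV}=2\Phi(\|u_{\mathcal E}\|/2)-1+O(\varepsilon).\quad ⋄$$

*Proof.* Two normal laws of variance one, with means at distance $r$, have total variation distance $2\Phi(r/2)-1$.

Since $u_{\mathcal E}(\tau)=u(\tau)$, the left side is at most the distance between $\bar\Pi^h$ and its translate by $u_{\mathcal E}$. Disintegrate along lines parallel to $u_{\mathcal E}$ and apply Lemma A.1(i). This gives the upper bound.

For the lower bound, take a real unit vector $e$ in the span of the $g_k$. Its Gaussian coordinate $\hat e$ is an affine function of $\zeta(\tau)$, and translation by $u$ shifts it by $\langle e,u\rangle$. Apply Lemma A.1(i) to the law of $\hat e$, and take the supremum over $e$. □

**Lemma 4.4.** We have $\|a_{\mathcal E}\|=(1+o(1))D(\xi)+o_P(1)$. ⋄

*Proof.* **Step 1: reduction to a trace.** Define
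$$\tilde a=\int\lambda(X(z))^{-1/2}\,\tilde\psi_z\,\big(Y(dz)-n\lambda(X(z))\,dz\big).$$
By (7) and Lemma 3.2(d), $\mathbb E[\|a-\tilde a\|^2\mid X]\to0$. Given $X$, the vector $\tilde a$ has covariance form
$$\mathcal B(u,v)=n\int J(\xi)\,(u-A_hu)\,\overline{(v-A_hv)} .$$
The Poincaré inequality on pixels and Lemma 3.2(b) give
$$\mathcal B(u,u)\lesssim nh^2\int|\nabla_xu|^2\lesssim(h/\ell)^2\|u\|^2. \tag{11}$$

Let $\Theta$ be the trace of $\mathcal B$ on $\mathcal E$. Then $\mathbb E[\|\tilde a_{\mathcal E}\|^2\mid X]=\Theta$. By the fourth moment formula for Poisson integrals, the conditional variance of $\|\tilde a_{\mathcal E}\|^2$ is
$$2\|\mathcal B|_{\mathcal E}\|_{\rm HS}^2+n\int\lambda(X(z))^{-1}\|(\tilde\psi_z)_{\mathcal E}\|^4dz\lesssim\big((h/\ell)^2+V_h\big)\Theta=o(\Theta).$$
Hence $\|\tilde a_{\mathcal E}\|-\sqrt\Theta\to0$ in probability. It remains to show that $\Theta=(1+o(1))D(\xi)^2$.

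**Step 2: a summable bound.** From here on we write $J$ for $J\circ\xi$. Let $b_k\in\mathcal E$ be the path of least norm with $b_k(\tau)=e_k$. Let $b_k^1$ and $g_k^1$ be the analogues of $b_k$ and $g_k$ for the norm $\|\cdot\|_1$ with $J\equiv1$. Explicitly,
$$b_k^1=\frac{\sinh(r_ks)}{\sinh(r_k\tau)}\,e_k,\qquad g^1_k=\frac{b_k^1}{\|b_k^1\|_1^2},\qquad\|b_k^1\|_1^2\asymp\frac{r_k}{q_k},\qquad\int|b_k^1|^2\le\frac1{2r_k}.$$

These paths and Lemma 3.2(b) show that $\|u\|\asymp|u(\tau)|_*$ on $\mathcal E$. So the $b_k$, once normalized, form a Riesz basis of $\mathcal E$, and the $g_k$ are biorthogonal to the $b_k$. Therefore
$$\Theta=\sum_k\mathcal B(b_k,g_k),\qquad\|b_k\|^2\asymp r_k/q_k,\qquad\|g_k\|^2\asymp q_k/r_k. \tag{12}$$

For $u$ with $u(\tau)=0$, we have $\langle b_k-b_k^1,u\rangle=-n\int(J-1)b_k^1\bar u$. Taking $u=b_k-b_k^1$ gives $\|b_k-b_k^1\|^2\lesssim n/r_k$. The same identity for $g_k-g_k^1$, valid for all $u\in\mathcal H$, gives $\|g_k-g_k^1\|^2\lesssim(q_k/r_k)^2\,n/r_k$.

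Apply the first bound in (11) to $b_k^1$ and $g_k^1$, and the second to the two differences. This yields
$$|\mathcal B(b_k,g_k)|\lesssim h^2(|k|+\ell^{-1})^2\,\frac{nq_k}{r_k^2}\lesssim\frac{h^2}{\ell^2}\,(1+\ell|k|)^{-2\alpha-2}. \tag{13}$$
Now $2\alpha+2>d$ and $D(\xi)^2\asymp h^2\ell^{-d-2}$. It therefore suffices to evaluate the terms with $K^{-1}\le\ell|k|\le K$ for fixed $K$, up to a uniform error $o(h^2/\ell^2)$.

**Step 3: freezing the coefficient.** Changing $J$ by at most $\iota$ in supremum norm changes $b_k$ and $g_k$ by relative errors $O(\iota)$ in $\mathcal H$. By (11) and (12), it changes $\mathcal B(b_k,g_k)$ by $O(\iota h^2/\ell^2)$. By the Arzelà–Ascoli theorem, we may thus assume that $J$ belongs to a fixed finite family of smooth positive functions.

Put
$$\rho(x)=(\mu_k^2+nq_kJ(x))^{1/2},\qquad p(x)=\frac{q_k}{\mu_k+\rho(x)} .$$
The functions $\ell^2\rho$ and $p/(q_k\ell^2)$ are bounded below, and each of their derivatives is bounded uniformly in $n$ and $k$. For $A\in\{1,p\}$, let
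$$v^A(s,x)=\theta\big((\tau-s)/\tau\big)\,A(x)\,e^{-\rho(x)(\tau-s)}\,e_k(x).$$
Then $v^A\in\mathcal H$ and $\|v^A\|^2\asymp n\ell^2\|A\|_\infty^2$.

Consider a smooth amplitude times $e_k$. Expanding the amplitude in its Fourier series shows that $\Delta$ and $Q^{\pm1/2}$ act on this product as multiplication by their eigenvalues at $k$, with relative $L^2$ error $O(\ell)$. Terms containing $\theta'$ are $O(e^{-c\log^2n})$. Since $(\rho-\mu_k)/p=nJ$, we obtain, with errors measured in $L^2([0,\tau]\times\mathbb T)$,
$$Q^{-1/2}(\partial_s-\Delta)v^A=Q^{1/2}(v^A/p)+O(\ell\|v^A\|),$$
$$(-\partial_s-\Delta)(v^A/p)=-nJv^A+O(\ell\sqrt n\,\|v^A\|).$$
An integration by parts now gives
$$\langle v^A,u\rangle=\int_{\mathbb T}\frac Ap\,e_k\,\overline{u(\tau)}\,dx+O(\ell\|v^A\|\|u\|),\qquad u\in\mathcal H .$$
Taking $A=p$ shows that $g_k=v^p+O(\ell\|v^p\|)$. Taking $A=1$ and $u(\tau)=0$ shows that $b_k=v^1+O(\ell\|v^1\|)$.

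On a pixel with centre $\bar x$,
$$(v^A-A_hv^A)(s,x)=2\pi i\,k\cdot(x-\bar x)\,v^A(s,\bar x)+o(h/\ell)\,\|A\|_\infty e^{-c(\tau-s)/\ell^2}.$$
The pixel average of $|2\pi k\cdot(x-\bar x)|^2$ is $\mu_kh^2/12$. Hence
$$\mathcal B(b_k,g_k)=\frac{h^2\mu_k}{12}\int_{\mathbb T}\frac{nJp}{2\rho}\,dx+o\Big(\frac{h^2}{\ell^2}\Big)=\frac{h^2\mu_k}{24}\int_{\mathbb T}\Big(1-\frac{\mu_k}\rho\Big)dx+o\Big(\frac{h^2}{\ell^2}\Big).$$

**Step 4: summation.** With $w=2\pi\ell k$, the sum (12) is a Riemann sum, dominated by (13). Thus
$$\Theta\sim\frac{h^2n^\kappa}{24(2\pi)^d}\int_{\mathbb T}\int_{\mathbb R^d}|w|^2\Big(1-\big(1+J(x)|w|^{-2\alpha-4}\big)^{-1/2}\Big)\,dw\,dx .$$
Use polar coordinates, substitute $r=J|w|^{-2\alpha-4}$, and integrate by parts. The inner integral becomes
$$\frac{|\mathbb S^{d-1}|\,J^\kappa}{2(d+2)}\int_0^\infty r^{-\kappa}(1+r)^{-3/2}dr=\frac{|\mathbb S^{d-1}|\,J^\kappa}{2(d+2)}\,\mathrm B\big(1-\kappa,\kappa+\tfrac12\big).$$
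This proves $\Theta\sim D(\xi)^2$. □

*Proof of Theorem 4.1.* By passing to subsequences, we may treat two cases separately.

Suppose first that $h\le h_*\log n$. In the linear model, Proposition 3.6 and Lemmas 4.2–4.4 give
$$\|\eta_t-\eta_t^h\|_{\rm TV}=2\Phi\big(\tfrac12(1+o(1))D(\xi)+o_P(1)\big)-1+o_P(1).$$
Moreover, $D(X(\tau))/D(\xi)\to1$ in probability. The function $r\mapsto\Phi(r/2)$ is uniformly continuous both in $r$ and in $\log r$. This proves the claim for the linear model, and Lemma 3.1 transfers it to the original one.

For larger pixels we use a general observation. Suppose that $\mathbb E\|\eta_t-\eta_t^{h'}\|_{\rm TV}\ge1-e$ with $e>0$. Then every probability measure $\nu$ determined by $Y^{h'}$ up to time $t$ satisfies
$$\mathbb E\|\eta_t-\nu\|_{\rm TV}\ge1-e-2\sqrt e. \tag{14}$$
To see this, choose a jointly measurable set of states $E=E(Y)$ with $\mathbb E\eta_t(E^c)+\mathbb E\eta_t^{h'}(E)\le e$. Let
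$$E'=\{v:\mathbb P(v\in E\mid Y^{h'})>\sqrt e\}.$$
Then $\mathbb E\eta_t(E')=\mathbb E\eta^{h'}_t(E')\le\sqrt e$ and $\mathbb E\nu(E\setminus E')\le\sqrt e$. Testing on $E\setminus E'$ proves (14).

Now let $h>h_*\log n$. Subdivide the pixels to obtain a size $h'\in[\frac12h_*\log n,\,h_*\log n]$. By the first case, $\mathbb E\|\eta_t-\eta^{h'}_t\|_{\rm TV}\to1$. Since $Y^h$ is a function of $Y^{h'}$, (14) gives $\mathbb E\|\eta_t-\eta^h_t\|_{\rm TV}\to1$. This is the claim, because $D(X(t))\to\infty$ in probability. □

By Assumption 2, the integral $\int_{\mathbb T}J(X(t,x))^\kappa dx$ and its reciprocal are tight. Theorem 4.1 and (14) therefore give the threshold.

**Corollary 4.5.** Along any sequences $t_n\in\mathcal T$ and $h_n$:

(i) $\mathbb E\|\eta_t-\eta^h_t\|_{\rm TV}\to0$ if and only if $h/h_*\to0$.

(ii) $\mathbb E\|\eta_t-\eta^h_t\|_{\rm TV}\to1$ if and only if $h/h_*\to\infty$. In that case $\mathbb E\|\eta_t-\nu\|_{\rm TV}\to1$ for every choice of probability measures $\nu$ computed from $Y^h$ up to time $t$. ⋄

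### 4.2 State estimation from larger pixels

The scale of the squared estimation error turns out to be $V$. Splitting its defining sum at $|k|=1/\ell$ gives
$$V\asymp n^{-\gamma/(\alpha+2)}\ \ (\alpha<d),\qquad V\asymp n^{-1/2}\log n\ \ (\alpha=d),\qquad V\asymp n^{-1/2}\ \ (\alpha>d).$$
For a bounded, nondecreasing, Lipschitz function $L$ on $[0,\infty)$, define
$$\mathcal R^j_t(L)=\inf_{\hat X}\ \mathbb E\,L\big(V^{-1/2}\|X(t)-\hat X\|_{L^2}\big).$$
The infimum is over all estimators based on $Y^j$ up to time $t$.

**Theorem 4.6.** Under Assumptions 1–3, let $h=o(\ell)$. Then, for every such $L$,
$$\sup_{t\in\mathcal T}\big|\mathcal R^h_t(L)-\mathcal R^0_t(L)\big|\to0 .$$
The normalization is exact. For each $e>0$ there is $K$ such that, for large $n$ and all $t\in\mathcal T$:

(i) some estimator based on $Y^h$ has $L^2$ error at most $K\sqrt V$ with probability at least $1-e$;

(ii) every estimator based on $Y$ has $L^2$ error at least $\sqrt V/K$ with probability at least $1-e$. ⋄

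*Proof.* By Lemma 3.1 we may work in the linear model. Let $P$ be the covariance of $\zeta(\tau)$ under $\mathcal G_\xi$, and let $Z\sim N(0,P)$. The operator $P$ is the same for both observation schemes. By (12), which does not involve a restriction on $h$, we have $\mathrm{tr}\,P=\sum_k\|g_k\|^2\asymp V$.

By Lemma A.1(ii), each $\bar\eta^j$ is within $O(\varepsilon\sqrt V)$ of a translate of $N(0,P)$ in the Wasserstein distance $W_1$ on $L^2(\mathbb T)$. Proposition 3.6 and Anderson's inequality [4] therefore give
$$\inf_m\int L\big(V^{-1/2}\|v-m\|_{L^2}\big)\,\eta^j_t(dv)=\mathbb E\big[L(V^{-1/2}\|Z\|_{L^2})\mid\xi\big]+o_P(1),\qquad j\in\{0,h\}.$$
The expectation of the left side is $\mathcal R^j_t(L)$, and the main term on the right does not depend on $j$. This proves the first claim.

For (i) and (ii), take $L$ to approximate a step function. The upper tail of $\|Z\|_{L^2}^2/\mathrm{tr}\,P$ is controlled by Markov's inequality. Its lower tail is controlled by
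$$\mathbb E\big[\exp(-r\|Z\|_{L^2}^2/\mathrm{tr}\,P)\mid\xi\big]\le(1+2r)^{-1/2},\qquad r>0 .\quad\square$$

## 5 Outlook

The two theorems separate two uses of a microscope. Reproducing the probabilities of all events under the ideal filter requires $h=o(h_*)$. Reconstructing the field with asymptotically optimal $L^2$ error needs only $h=o(\ell)$, which is consistent with the simulations in [17].

We have not proved that $h=o(\ell)$ is necessary for the second purpose, and we give no rate for the remainder in (1). The restrictions $\alpha<d+2$ and $\gamma>d/(d+2)$ enter through Lemma 3.2(d), and we do not claim that they are necessary. The model also assumes exact arrival times and no optical blur. Finite exposure times and point spread functions would introduce further scales.

## Appendix

**Log-concave measures on Gaussian spaces.** Let $\mathcal G$ be a Gaussian measure on a separable Banach space, with Cameron–Martin space $\mathcal H$. Let $\Psi$ be the sum of a continuous quadratic polynomial and a $C^2$ function that is bounded together with its first two derivatives. Suppose that $|D^2\Psi[u,u]|\le\epsilon\|u\|^2$ on $\mathcal H$, with $\epsilon\le\frac12$. Then $\Pi\propto e^{-\Psi}\mathcal G$ satisfies
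$$\mathrm{Var}_\Pi\,g\le2\int\|\nabla g\|^2d\Pi,\qquad\mathrm{KL}(\nu|\Pi)\le\int\Big\|\nabla\log\frac{d\nu}{d\Pi}\Big\|^2d\nu,\qquad W_2(\nu,\Pi)^2\le4\,\mathrm{KL}(\nu|\Pi). \tag{A.1}$$
Here $W_2$ uses the Cameron–Martin distance, and $g$ may be any function that is Lipschitz along $\mathcal H$. These are the Bakry–Émery and Talagrand inequalities [2]. They extend to Gaussian spaces by finite-dimensional approximation; see [6]. The quadratic part of $\Psi$ is trace class on $\mathcal H$, so it can be absorbed into the Gaussian measure, leaving a bounded potential.

**Lemma A.1.** In this setting the following hold.

(i) Let $\hat e$ be the standard Gaussian coordinate of $\mathcal G$ along a unit vector $e\in\mathcal H$. Under $\Pi$, the law of $\hat e$, and its conditional law given the complementary coordinates, are each within $C\epsilon$ in total variation of a normal law of variance one.

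(ii) Let $\Gamma$ be a continuous linear map into a separable Hilbert space, and let $P$ be the covariance of $\Gamma\zeta$ under $\mathcal G$. Then the law of $\Gamma\zeta$ under $\Pi$ is within $C\epsilon\sqrt{\mathrm{tr}P}$ in $W_1$ of some $N(m,P)$. ⋄

*Proof.* The negative logarithm of the conditional density in (i) has second derivative in $[1-\epsilon,1+\epsilon]$. Comparison with the normal density centred at its mode proves the conditional statement.

For the other claims, translate $\mathcal G$ and modify $\Psi$ by a linear functional so that $\int\nabla\Psi\,d\Pi=0$. This leaves $\Pi$ unchanged. The Poincaré inequality then gives $\int(D\Psi[u])^2d\Pi\le2\epsilon^2\|u\|^2$ for $u\in\mathcal H$.

Gaussian integration by parts yields
$$\Big|\int\big(\phi'(\hat e)-\hat e\,\phi(\hat e)\big)d\Pi\Big|=\Big|\int\phi(\hat e)\,D\Psi[e]\,d\Pi\Big|\le\sqrt2\,\epsilon\|\phi\|_\infty .$$
Stein's total variation bound [12] now proves (i).

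For (ii), let $T_r$ be the Ornstein–Uhlenbeck semigroup of $\mathcal G$, and let $\phi$ be smooth, cylindrical and 1-Lipschitz. Then
$$\Big|\int\phi\circ\Gamma\,d(\Pi-\mathcal G)\Big|=\Big|\int_0^\infty\!\!\int\langle\nabla\Psi,\nabla T_r(\phi\circ\Gamma)\rangle\,d\Pi\,dr\Big|\le\int|\Gamma\nabla\Psi|\,d\Pi\le\epsilon\sqrt{2\,\mathrm{tr}P}.\quad\square$$

**Operator concentration.** Let $Z_i$ be independent, centred, self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $\|\sum\mathbb EZ_i^2\|\le\varsigma^2$. Minsker's Bernstein inequality [9, Theorem 3.1, (3.9) and Section 3.2] gives, for $r^2\ge\varsigma^2+Ur/3$,
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|>r\Big)\le14\,\frac{\mathrm{tr}\sum\mathbb EZ_i^2}{\varsigma^2}\,\exp\Big(-\frac{r^2/2}{\varsigma^2+Ur/3}\Big).$$

Let $Y$ be a Poisson process with intensity measure $m$ of total mass $M$, where $M\to\infty$ and $M\lesssim n$. Let $T_z$ be self-adjoint operators with trace norm at most $L$ and $\|\int|T_z|\,dm\|\le v$. Condition on the number of points, and take $U=2L$ and $\varsigma^2=2vL+L^2$. The prefactor is then $O(n)$, and with probability tending to one,
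$$\Big\|\int T_z\,(Y-m)(dz)\Big\|\lesssim\sqrt{vL\log n}+L\log n+vM^{-1/2}\log n. \tag{A.2}$$
The last term accounts for the fluctuation of the number of points.
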